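# Minimax Optimal Algorithm For Mean Estimation Under Snowball Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Snowball sampling collects data by asking participants to recruit their friends. Chen, Valiant and Valiant (2020) asked which network properties allow a population mean to be estimated from such a sample when the data values are worst-case, and which variants of the procedure are best. We answer both questions in terms of the spectral gap, in the standard Markov model and up to universal constants. With $n$ participants, $m$ referrals each and nontrivial eigenvalues bounded in modulus by $\lambda$, the minimax squared error is of order $n^{-\alpha}$. Here $\alpha=1$ if $m\lambda^2\le1$, and otherwise
$$\alpha=\frac{2}{\log m}\operatorname{arccosh}\frac{m+1}{m\lambda+1/\lambda}<1 .$$
The lower bound holds for adaptive surveys and nonlinear estimators that know the network. It is attained by a Chebyshev-weighted combination of the wave averages, which needs quadratically fewer waves than the sample mean. We also determine the optimal trade-off between participants and waves over all referral schemes, and we extend the estimator to random referral counts and unknown gaps.

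## 1 Introduction

*Snowball sampling* collects data in waves: a seed recruits friends, who recruit their own friends, and so on (Goodman, 1961). It underlies respondent-driven surveys of hidden populations (Heckathorn, 1997). The same process describes a crawler exploring a network, or a Monte Carlo method that clones a Markov chain. Since friends resemble each other, such a sample can be far less informative than its size suggests.

However, the best attainable accuracy is not known. Chen et al. (2020) introduced a learning framework with worst-case data values and a random collection process, with snowball sampling as a main example. They left open "what network properties imply subconstant estimation error", and whether some variants of snowball sampling are significantly better or worse than others.

The known rates concern particular estimators. If each participant recruits $m$ others and the network has second eigenvalue $\lambda$, the sample mean loses the rate $1/n$ when $m\lambda^2>1$ (Rohe, 2019). Generalized least squares recovers this rate on a fixed network, but it needs the covariance of the unknown values, and its constant depends on the network (Roch and Rohe, 2018). This leaves the following question:

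*Given the spectral gap of a network, how accurately can any method estimate a worst-case population mean from referrals, and how should the referrals be organized?*

Write $\gamma=1-\lambda$ for the spectral gap and $h$ for the number of waves. The answer is governed by
$$\kappa=\kappa(m,\lambda):=\operatorname{arccosh}\frac{m+1}{m\lambda_*+1/\lambda_*},\qquad \lambda_*:=\max\{\lambda,m^{-1/2}\}. \tag{1}$$

<u>Contribution I</u>: **A minimax lower bound for all surveys.** With $m\ge2$ referrals per participant, every estimator has worst-case squared error at least $e^{-2h\kappa}/310$. This holds even if the network is known and the referrals in each wave are allocated adaptively. Hence no estimator attains the rate $1/n$ uniformly over networks when $m\lambda^2>1$.

<u>Contribution II</u>: **An explicit algorithm that attains the bound.** A signed combination of the wave averages has squared error at most $36e^{-2h\kappa}$. Its weights depend only on $m$, $h$ and $\lambda$. For $m=3$ and $\lambda=0.9$, it improves the sample mean's rate from $n^{-0.19}$ to $n^{-0.57}$. For fixed $m$, the minimax error vanishes exactly when $h\sqrt\gamma\to\infty$, whereas the sample mean requires $h\gamma\to\infty$.

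<u>Contribution III</u>: **The best variant of snowball sampling.** Squared error $\varepsilon$ requires on the order of $1/(\gamma\varepsilon)$ participants. For any budget $n$ above this order, the least number of waves over all adaptive referral schemes is
$$\Theta\!\left(\frac{\log(1/\varepsilon)}{\sqrt\gamma}+\frac{\log^2(1/\varepsilon)}{\gamma\log(n\gamma)}\right).$$
It is attained by branching at regular intervals.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the three main results, and Section 5 treats other designs and unknown gaps. Section 6 compares exponents numerically, and Section 7 concludes. All proofs are in the appendix.

## 2 Related Work

**Worst-case data and random collection.** Chen et al. (2020) compute, for a given collection process, an estimator within a factor $\pi/2$ of the best one that is linear in the observed values. Brown-Cohen (2021) gives faster algorithms and a non-expansion condition that forces constant error. Both papers study snowball sampling experimentally and give no rates for it. Recent design-based minimax results concern unbiased survey estimation (Aronow and Lopatto, 2026) and network experiments (Kandiros et al., 2026). Chierichetti and Haddadan (2018) bound the total number of queries a crawler needs in terms of the mixing time.

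**Respondent-driven sampling.** The standard model is a Markov chain indexed by a tree (Benjamini and Peres, 1994; Goel and Salganik, 2009). Rohe (2019) identified the threshold $m\lambda^2=1$ for the usual estimators. It is the threshold of Kesten and Stigum (1966) for multitype branching processes. The closest work is Roch and Rohe (2018), who showed that signed weights can cancel the large eigenvalues of a fixed network. We use their idea of cancellation, but need one set of weights for a whole interval of eigenvalues. Yan et al. (2020) obtain limit laws above the threshold, again for fixed networks.

**Polynomial methods.** Chebyshev acceleration is classical (Golub and Varga, 1961), and polynomial acceleration is used for averaging on networks (Berthier et al., 2020). Those methods apply the transition matrix exactly. Here it is only sampled, and the resulting noise changes the optimal polynomial. Our lower bounds adapt the Bernstein–Walsh argument and use Hadamard's three-circles theorem (see Ransford, 1995). Complex analysis plays a similar role in population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017).

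## 3 Notation and Setup

**Notation.** In a finite tree $T$ with root $o$, let $|u|$ be the depth of a vertex and $u^-$ its parent. *Wave* $s$ consists of the $N_s$ vertices of depth $s$. Put
$$\Sigma_\mu:=\big(\mu^{\operatorname{dist}(u,w)}\big)_{u,w\in T},\qquad \Sigma_\nu:=\int\Sigma_\mu\,d\nu(\mu)$$
for a number $\mu$ and a probability measure $\nu$, with $0^0=1$. The Chebyshev polynomials of the first and second kind are $\mathsf T_k$ and $\mathsf U_k$, and $J(z):=(z+1/z)/2$. The symbol $\asymp$ hides universal constants.

**Problem Setup.** A *network* is a transition matrix $P$ on a finite population $\mathcal X$, reversible with respect to a positive distribution $\pi$. For $\lambda\in(0,1)$, let $\mathcal P_\lambda$ be the class of networks whose eigenvalues on mean-zero functions lie in $[-\lambda,\lambda]$. The data values form an arbitrary function $f:\mathcal X\to[-1,1]$, and the target is $\theta:=\sum_x\pi(x)f(x)$. For the random walk on a regular graph, this is the population mean.

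**Definition 1 (Survey).** A survey begins with a seed $X_o\sim\pi$. It repeatedly selects a participant and obtains a referral: a new vertex $u$ is attached to the selected vertex, and $X_u\sim P(X_{u^-},\cdot)$ is drawn afresh. The survey observes each $X_u$ and $Y_u:=f(X_u)$, and finally outputs $\hat\theta$. Its decisions may be randomized and may depend on $P$ and on all earlier observations. It is a *$\mathcal T$-survey* if its final tree always belongs to the family $\mathcal T$.

The minimax risk is
$$R(\mathcal T,\lambda):=\sup_{P\in\mathcal P_\lambda}\ \inf_{\mathcal T\text{-surveys}}\ \sup_f\ \mathbb E(\hat\theta-\theta)^2 .$$
The survey is chosen after the network, as in Chen et al. (2020). Our algorithms use neither $P$ nor the identities $X_u$, so the same rates hold when the network is unknown.

## 4 Minimax Lower Bound and Optimal Designs

We first bound the error of every survey whose waves grow at rate $m$, then attain this bound, and finally optimize over the design.

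### 4.1 Minimax lower bound

**Theorem 1 (Lower Bound under Snowball Sampling).** *Let $m>1$ and $B\ge1$ be real, and let $\mathcal T$ consist of the trees of depth at most $h$ with $N_s\le Bm^s$ for all $s$. Put*
$$v:=\frac{1-m^{-1/2}}{2B}\,e^{-2h\kappa}.$$
*There is a simple regular graph with random walk in $\mathcal P_\lambda$ on which every $\mathcal T$-survey satisfies*
$$\max_{f:\mathcal X\to\{\pm1\}}\mathbb P\big(|\hat\theta-\theta|\ge\sqrt v/3\big)\ge\tfrac15 .$$
*In particular, $R(\mathcal T,\lambda)\ge e^{-2h\kappa}/310$ when $m\ge2$ and $B=1$.*

The complete $m$-ary tree has $n\asymp m^h$ vertices, so $e^{-2h\kappa}\asymp n^{-\alpha}$ with $\alpha=2\kappa/\log m$. Three cases describe the bound.

**At or below the threshold.** If $m\lambda^2\le1$, then $\alpha=1$, as for independent sampling.

**Above the threshold.** If $m\lambda^2>1$, then $\log(1/\lambda)<\kappa<\frac12\log m$. The exponent lies strictly between that of the sample mean and one.

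**Small gaps.** Above the threshold, $\cosh\kappa-1=\gamma(m\lambda-1)/(m\lambda^2+1)$. Thus $\kappa\sim\sqrt{2\gamma(m-1)/(m+1)}$ as $\gamma\to0$.

### 4.2 A matching estimator

Put $b:=J(\lambda_*\sqrt m)\ge1$, and define $q_t$ and $\beta_t$ by
$$\mathsf T_h(x/b)=\sum_{t=0}^hq_t\,\mathsf U_t(x),\qquad \beta_t:=m^{t/2}q_t. \tag{2}$$

> **Algorithm 1 (Chebyshev wave estimator).**
> 1. Collect $h$ waves with $m$ referrals per participant.
> 2. Compute the average $\bar Y_t$ of each wave $t=0,\dots,h$, and the weights (2).
> 3. If $\sum_t\beta_t\ge1$, output $\sum_t\beta_t\bar Y_t/\sum_t\beta_t$. Otherwise output $Y_o$.

**Theorem 2 (Upper Bound).** *For every integer $m\ge2$, every $P\in\mathcal P_\lambda$ and every $f$, Algorithm 1 satisfies*
$$\mathbb E(\hat\theta-\theta)^2\le\Big(\frac{m+1}{m-1}\Big)^2\frac{\operatorname{Var}_\pi(f)}{\cosh^2(h\kappa)}\le36\,e^{-2h\kappa}.$$

**Construction Procedure.** Wave weights define a polynomial $p(z)=\sum_t\beta_tz^t$, and the mean enters the weighted sum with coefficient $p(1)$. Removing the influence of the seed requires $p$ to be small on $[-\lambda,\lambda]$. Controlling the referral noise requires it to be small on the circle $|z|=m^{-1/2}$. The map $z\mapsto J(z\sqrt m)$ sends this circle, together with the parts of the segment outside it, onto the single interval $[-b,b]$. Equation (2) pulls back the extremal polynomial of that interval.

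For $m\lambda^2\le1$ and $h\ge2$, the weighted sum in step 3 is simply $(m\bar Y_h-\bar Y_{h-2})/(m-1)$.

*Remark.* Negative weights are essential. On the symmetric two-state network with eigenvalue $\lambda$ and values $\pm1$, Lemma 1 shows that fixed nonnegative weights summing to one give squared error at least $\lambda^{2h}$. This holds on every tree of depth $h$, however large.

*Remark.* A seed whose density with respect to $\pi$ is at most $W$ multiplies the bound by at most $W$. The first inequality of Theorem 2 holds for all real $f$. It therefore also covers the unweighted mean of an irregular network, after replacing $f$ by $f/(|\mathcal X|\pi)$.

### 4.3 Trade-off between participants and waves

Let $\mathcal T_{n,h}$ contain all trees with at most $n$ vertices and depth at most $h$. Define
$$H(n,\varepsilon,\gamma):=\min\{h:R(\mathcal T_{n,h},1-\gamma)\le\varepsilon\}.$$

**Theorem 3 (Optimal Referral Scheme).** *Let $0<\gamma\le1/2$ and $0<\varepsilon\le1/2500$. If $n\gamma\varepsilon<1/100$, then $H=\infty$. If $n\gamma\varepsilon\ge300$, then*
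$$H(n,\varepsilon,\gamma)\asymp\frac{\log(1/\varepsilon)}{\sqrt\gamma}+\frac{\log^2(1/\varepsilon)}{\gamma\log(n\gamma)}.$$
*This order is attained by asking for two referrals in every $\tau$-th wave and one referral otherwise, for a suitable $\tau$.*

With the smallest possible sample, on the order of $\gamma^{-1}\log(1/\varepsilon)$ waves are needed. Dividing this number by a factor $k$ with $1\ll k\ll\gamma^{-1/2}$ requires $\gamma^{-1}\varepsilon^{-\Theta(k)}$ participants. Ordinary binary snowball sampling lies at the far end of this trade-off: it uses the fewest waves, up to a constant, but needs $\varepsilon^{-\Theta(1/\sqrt\gamma)}$ participants.

Read $n$ as total work and $h$ as parallel time. Theorem 3 then also gives the optimal parallel speedup for Monte Carlo estimators that only run and clone a reversible chain from one stationary state.

## 5 Algorithms for Other Designs and Unknown Gaps

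In practice, participants recruit distinct friends, their numbers of referrals vary, and $\lambda$ is unknown. We address these three points separately.

### 5.1 Distinct friends and random referral counts

**Theorem 4 (Distinct Friends).** *Let $m\ge2$ be an integer, and consider a simple $d$-regular graph with $d\ge m+1$ and random walk in $\mathcal P_\lambda$. A uniform seed recruits $m+1$ distinct uniformly random neighbors. Everyone else recruits $m$ distinct uniformly random neighbors other than their recruiter. After $h$ waves, a linear estimator depending only on $m,h,\lambda$ has squared error at most $\cosh^{-2}(h\kappa)$. Over these graphs, the bound is optimal up to a universal constant.*

If the girth exceeds $2h$, this process never samples anyone twice.

**Theorem 5 (Random Referral Counts).** *Let the referral tree consist of the first $h$ generations of a Galton–Watson tree with offspring mean $m>1$ and finite variance, independent of the referrals themselves. Condition on survival of the full tree. Put $a_u:=\beta_{|u|}m^{-|u|}$, and let $\tilde\theta$ be $\sum_ua_uY_u/\sum_ua_u$ clipped to $[-1,1]$, or zero if the denominator vanishes.*

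*For each $\delta>0$ there is a constant $C$, depending only on $\delta$ and the offspring law, such that*
$$\mathbb P\big(|\tilde\theta-\theta|\le Ce^{-h\kappa}\big)\ge1-\delta$$
*for all $h$, $\lambda$, $P\in\mathcal P_\lambda$ and $f$. Conversely, on some network in $\mathcal P_\lambda$, every estimator has error at least $ce^{-h\kappa}$ with probability at least $1/6$ for some $f$. Here $c>0$ depends only on the offspring law.*

### 5.2 Arbitrary trees and adaptation

For a fixed tree $T$ with $n$ vertices, consider the convex program
$$V(T,\lambda):=\min_{\mathbf 1^\top a=1}\ \max_{|\mu|\le\lambda}a^\top\Sigma_\mu a .$$

**Theorem 6 (Arbitrary Trees and Unknown Gaps).** *For every tree,*
$$V(T,\lambda)/45\le R(\{T\},\lambda)\le V(T,\lambda).$$
*Moreover, for each $\delta\in(0,1)$, one estimator that depends only on $T$ and $\delta$ satisfies*
$$\mathbb P\Big((\hat\theta-\theta)^2\le\frac{8(1+\log_2n)}{\delta}\,V(T,\lambda)\Big)\ge1-\delta$$
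*for every $\lambda$, every $P\in\mathcal P_\lambda$ and every $f$.*

The estimator first computes one linear estimate for each accuracy level and then intersects their confidence intervals. This selection rule is due to Lepski (1990) and Goldenshluger and Nemirovski (1997).

## 6 Numerical Illustration

The table evaluates the exponent in the worst-case rate $n^{-\alpha}$. The sample mean has exponent $2\log(1/\lambda)/\log m$ above the threshold, and the minimax exponent is $2\kappa/\log m$. The entries come from these formulas and ignore constant factors.

| $m$ | $\lambda$ | Sample mean | Minimax |
|---|---|---|---|
| 2 | 0.80 | 0.64 | 0.93 |
| 2 | 0.90 | 0.30 | 0.71 |
| 2 | 0.99 | 0.03 | 0.23 |
| 3 | 0.80 | 0.41 | 0.79 |
| 3 | 0.90 | 0.19 | 0.57 |
| 3 | 0.99 | 0.02 | 0.18 |

## 7 Conclusion

We determined the minimax risk of snowball sampling over networks with a given spectral gap, together with the best trade-off between participants and waves. The threshold $m\lambda^2=1$ limits every estimator, but the rate above it is polynomially better than that of the sample mean.

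Our hard networks are much larger than the sample, and their degrees grow. Sharp bounds for a prescribed population size or degree remain open. So do upper bounds for sampling without replacement on graphs with many short cycles, and the necessity of the logarithm in Theorem 6.

## A Appendix

### A.1 Proof of Theorem 1

**Proof Sketch.** We express the variance of a linear estimator through a polynomial. We then build a network on which arbitrary surveys do no better than linear estimators, up to a constant. The maximum principle bounds the resulting extremal problem.

For a real polynomial $p(z)=\sum_{t=0}^h\beta_tz^t$ and $M\in(0,\infty)^h$, define
$$p_s(\mu):=\sum_{t=s}^h\beta_t\mu^{t-s},\qquad Q_\mu(p,M):=p(\mu)^2+(1-\mu^2)\sum_{s=1}^h\frac{p_s(\mu)^2}{M_s}.$$

**Lemma 1 (Variance of linear estimators).** *Let $T$ have depth at most $h$, let $a\in\mathbb R^T$, and put $p(z)=\sum_ua_uz^{|u|}$.*

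*(a) For $P\in\mathcal P_\lambda$ and real $f$, there are $\mu_i\in[-\lambda,\lambda]$ and $\omega_i\ge0$, depending only on $(P,f)$, such that $\sum_i\omega_i=\operatorname{Var}_\pi f$ and*
$$\mathbb E\Big(\sum_ua_u(Y_u-\theta)\Big)^2=\sum_i\omega_i\,a^\top\Sigma_{\mu_i}a .$$

*(b) For $|\mu|<1$, let $c_u:=\sum_wa_w\mu^{|w|-|u|}$, summed over $u$ and its descendants. Then $\Sigma_\mu$ is positive definite and*
$$a^\top\Sigma_\mu a=c_o^2+(1-\mu^2)\sum_{u\ne o}c_u^2 .$$

*(c) If $|\mu|<1$ and $N_s\le M_s$ for all $s\ge1$, then $a^\top\Sigma_\mu a\ge Q_\mu(p,M)$. Equality holds on the complete $m$-ary tree of depth $h$ when $M_s=m^s$ and $a$ is constant on waves.*

*Proof.* Conditioning on the last common ancestor and using reversibility gives
$$\operatorname{Cov}(Y_u,Y_w)=\langle f-\theta,P^{\operatorname{dist}(u,w)}(f-\theta)\rangle_\pi .$$
Expanding $f-\theta$ in an orthonormal eigenbasis proves (a).

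For independent standard normal $\xi_u$, set $Z_o=\xi_o$ and $Z_u=\mu Z_{u^-}+\sqrt{1-\mu^2}\,\xi_u$. Then $Z$ has covariance $\Sigma_\mu$, and $a^\top Z=c_o\xi_o+\sqrt{1-\mu^2}\sum_{u\ne o}c_u\xi_u$. The map $a\mapsto c$ is triangular with unit diagonal, which proves (b).

Finally, $\sum_{|u|=s}c_u=p_s(\mu)$. Cauchy–Schwarz within each wave gives (c), with equality when $c$ is constant on waves and $M_s=N_s$. ∎

**Lemma 2 (A hard network).** *Let all trees in $\mathcal T$ have at most $n$ vertices, and let $v\in(0,1]$. Suppose a probability measure $\nu$ on $[-\lambda,\lambda]$ satisfies $a^\top\Sigma_\nu a\ge v$ for all $T\in\mathcal T$ and all $a\in\mathbb R^T$ with $\mathbf 1^\top a=1$.*

*Then there is a simple regular graph with random walk in $\mathcal P_\lambda$ on which every $\mathcal T$-survey has $\mathbb P(|\hat\theta-\theta|\ge\sqrt v/3)\ge1/5$ for some $f:\mathcal X\to\{\pm1\}$. Hence $R(\mathcal T,\lambda)\ge v/45$. The conclusion also holds under any change to the sampling rule that takes effect only when a referral repeats an earlier participant.*

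*Proof.* Let $\bar T$ be the complete $n$-ary tree of depth $n$. We may draw $(X_u)_{u\in\bar T}$ in advance and answer each request for a referral with the next unused child. The survey then explores a rooted subtree of $\bar T$. Below, $D\to\infty$ with all other parameters fixed.

*Step 1: the network.* We use a random Cayley graph, in the manner of Alon and Roichman (1994), with biased generators. Choose $\mu_1,\dots,\mu_D$ of modulus at most $\lambda-D^{-1/4}$ whose empirical distribution converges weakly to $\nu$. Let $\mathcal X=\{\pm1\}^D$ under coordinatewise multiplication. Draw $D^2$ independent generators $s_j\in\mathcal X$, each with independent coordinates of means $\mu_1,\dots,\mu_D$. Join every $x$ to every $xs_j$.

The nontrivial eigenvalues of the walk are $D^{-2}\sum_j\prod_{i\in S}s_{j,i}$ for nonempty $S\subseteq\{1,\dots,D\}$. Their means have modulus at most $\lambda-D^{-1/4}$. By Hoeffding's inequality, all of them lie in $[-\lambda,\lambda]$ except with probability $2^{D+1}e^{-D^{3/2}/2}\to0$. A generator takes any given value with probability at most $((1+\lambda)/2)^D$. So, with probability tending to one, the generators are distinct and differ from the identity, and the graph is simple and regular.

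Put $\Gamma_{uw}:=\langle X_u,X_w\rangle/D$. With probability tending to one, the edges of $\bar T$ use distinct indices $j$. Given such indices, $\Gamma_{uw}$ is an average of $D$ independent signs with means $\mu_i^{\operatorname{dist}(u,w)}$. Thus $\Gamma\to\Sigma_\nu$ in probability, over both the graph and the walk. Since $\Sigma_\nu$ is positive definite, the event
$$\mathcal E:=\{\Gamma\succeq0.99\,\Sigma_\nu\}$$
has probability tending to one. For large $D$, we can therefore fix a simple regular graph with walk in $\mathcal P_\lambda$ and $\mathbb P(\mathcal E)\ge0.99$.

*Step 2: two priors.* We apply the method of two fuzzy hypotheses (Tsybakov, 2009). Draw a uniform sign $\sigma$ and $G\sim N(0,I_D)$, independently of the walk, and set
$$g(x):=\sigma\sqrt v/2+\langle G,x\rangle/\sqrt D,\qquad f:=\operatorname{sign}g .$$
With $\Phi$ the standard normal distribution function,
$$\mathbb E[\sigma\theta\mid\sigma]=2\Phi(\sqrt v/2)-1\ge\sqrt v\,\Phi'(1/2)>0.35\sqrt v .$$
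Given $\sigma$, the covariance of $f(x)$ and $f(x')$ is a bounded function of $\langle x,x'\rangle/D$ that is continuous and zero at zero. For independent uniform $x,x'$, this inner product tends to zero in probability. Hence $\operatorname{Var}(\theta\mid\sigma)\to0$, and $\mathbb P(\sigma\theta<\sqrt v/3)\le0.01$ for large $D$.

*Step 3: indistinguishability.* Condition on the survey's random bits and on a walk in $\mathcal E$. Record $g(X_u)$ whenever the survey observes its sign. Given $\sigma$, this record consists of adaptively selected coordinates of $N(\sigma\sqrt v\,\mathbf 1/2,\Gamma)$, and it determines $\hat\theta$.

Let $I(S):=\mathbf 1^\top\Gamma_{SS}^{-1}\mathbf 1$, with $I(\emptyset)=0$. Suppose the vertices in $S$ have been observed and $u$ is next. Under the two signs, the conditional laws of $g(X_u)$ are Gaussian with equal variance. By the block inverse formula, their Kullback–Leibler divergence is
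$$\frac v2\cdot\frac{(1-\Gamma_{uS}\Gamma_{SS}^{-1}\mathbf 1)^2}{\Gamma_{uu}-\Gamma_{uS}\Gamma_{SS}^{-1}\Gamma_{Su}}=\frac v2\big(I(S\cup\{u\})-I(S)\big).$$
These terms telescope. For the final tree $T$,
$$1/I(T)=\min_{\mathbf 1^\top a=1}a^\top\Gamma_{TT}a\ge0.99v .$$
The chain rule thus bounds the divergence between the two records by $0.51$. By Pinsker's inequality, their total variation distance is also below $0.51$.

Consequently $\mathbb P(\sigma\hat\theta\le0)\ge0.99\cdot0.49/2>0.24$. Together with Step 2, this gives $\mathbb P(|\hat\theta-\theta|\ge\sqrt v/3)>1/5$. The same bound then holds for some fixed $f$.

Only walks in $\mathcal E$ were used. On $\mathcal E$ the matrix $\Gamma$ is nonsingular, so all $X_u$ are distinct. This proves the last assertion. ∎

**Lemma 3 (Reduction to polynomials).** *Let $\mathcal M\subset(0,\infty)^h$ be bounded and convex. Suppose every $T\in\mathcal T$ has depth at most $h$ and satisfies $N_s\le M_s$ for $1\le s\le h$, for some $M\in\mathcal M$. Let $v\in(0,1]$, and suppose*
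$$\max_{|\mu|\le\lambda}Q_\mu(p,M)\ge v$$
*for all $M\in\mathcal M$ and all real $p$ with $\deg p\le h$ and $p(1)=1$. Then the conclusions of Lemma 2 hold.*

*Proof.* The function $\int Q_\mu(p,M)\,d\nu(\mu)$ is continuous and convex in $(p,M)$, because $x^2/y$ is jointly convex for $y>0$. It is linear and continuous in $\nu$ on the weakly compact convex set of probability measures on $[-\lambda,\lambda]$. By the minimax theorem of Sion (1958), we may exchange the infimum over $(p,M)$ and the supremum over $\nu$. The supremum is attained by upper semicontinuity. Lemma 1(c) shows that a maximizing $\nu$ satisfies the hypothesis of Lemma 2. ∎

*Proof of Theorem 1.* Let $r=m^{-1/2}$ and $M_s=m^s$. Fix a real $p$ with $\deg p\le h$ and $p(1)=1$, and put $A:=\max_{|\mu|\le\lambda}Q_\mu(p,M)$. Then $p^2\le A$ on $[-\lambda,\lambda]$. By Parseval's identity,
$$\frac1{2\pi}\int_0^{2\pi}|p(re^{i\phi})|^2d\phi=Q_0(p,M)\le A .$$

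Let $\mathcal K:=\{|z|\le r\}\cup[-\lambda,\lambda]$. The map $z\mapsto J(z/r)/b$ sends $\mathbb C\setminus\mathcal K$ conformally onto $\mathbb C\setminus[-1,1]$. Hence the conditions $J(\Psi(z))=J(z/r)/b$ and $|\Psi(z)|>1$ define a holomorphic function on $\mathbb C\setminus\mathcal K$. It has a simple pole at infinity, and $\Psi(1)=e^\kappa$ by (1). So $F:=p/\Psi^h$ is holomorphic outside $\mathcal K$, including at infinity, and $|F|\le|p|$.

Let $\psi\ge0$ be the bounded harmonic function on $\{|z|>r\}$ with boundary values $|p|^2$. The Poisson formula gives
$$\psi(1)=\frac1{2\pi}\int_0^{2\pi}\frac{1-r^2}{|1-re^{i\phi}|^2}\,|p(re^{i\phi})|^2d\phi\le\frac{1+r}{1-r}A .$$
The function $|F|^2-\psi-A$ is subharmonic on the complement of $\mathcal K$ in the Riemann sphere. Its upper limit is nonpositive at each boundary point, because $|p|^2=\psi$ on the circle and $p^2\le A$ on the segment. The maximum principle yields
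$$e^{-2h\kappa}=|F(1)|^2\le\psi(1)+A\le\frac{2A}{1-r}.$$
Since $Q_\mu(p,BM)\ge Q_\mu(p,M)/B$, Lemma 3 applies with $\mathcal M=\{BM\}$ and the stated $v$. Finally, $(1-2^{-1/2})/90>1/310$. ∎

### A.2 Proof of Theorem 2

**Lemma 4 (Chebyshev weights).** *For real $m>1$, the polynomial $p(z)=\sum_t\beta_tz^t$ defined by (2) satisfies*
$$\sum_{s=0}^hm^{-s}p_s(\mu)^2\le1\quad\text{for }|\mu|\le\lambda,\qquad \max\{1,p(1)\}\ge\frac{m-1}{m+1}\cosh(h\kappa).$$

*Proof.* For real $y$ with $|y|\ne1$, consider the classical Marchenko–Pastur type measure
$$\Lambda_y(dx):=\frac2\pi\frac{\sqrt{1-x^2}}{1-2xy+y^2}\,\mathbb 1_{[-1,1]}(x)\,dx+(1-y^{-2})\,\delta_{J(y)}(dx),$$
where the atom is included only if $|y|>1$. We claim that
$$\int\mathsf U_k\,d\Lambda_y=y^k\qquad(k\ge0). \tag{3}$$
The $\mathsf U_k$ are orthonormal for $\frac2\pi\sqrt{1-x^2}\,dx$, and $\sum_k\mathsf U_k(x)y^k=(1-2xy+y^2)^{-1}$ for $|y|<1$. This proves (3) for $|y|<1$. For $|y|>1$, the same expansion at $1/y$ shows that the continuous part contributes $y^{-k-2}$. The atom contributes
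$$(1-y^{-2})\frac{y^{k+1}-y^{-k-1}}{y-y^{-1}}=y^k-y^{-k-2}.$$
This proves (3). In particular, $\Lambda_y$ is a probability measure.

Let $q(x)=\mathsf T_h(x/b)$ and $y=\mu\sqrt m$. Then $m^{-s/2}p_s(\mu)=\sum_{t\ge s}q_ty^{t-s}$. The product formula $\mathsf U_k\mathsf U_l=\sum_{s=0}^{\min(k,l)}\mathsf U_{k+l-2s}$ and (3) give
$$\sum_{s=0}^hm^{-s}p_s(\mu)^2=\sum_{k,l}q_kq_l\sum_{s=0}^{\min(k,l)}y^{k+l-2s}=\int q^2\,d\Lambda_y .$$
For $|\mu|\le\lambda$, the measure $\Lambda_y$ is supported on $[-b,b]$, where $|q|\le1$. This proves the first inequality, with $|y|=1$ following by continuity.

Next, $p(1)=\int q\,d\Lambda_{\sqrt m}$ by (3). The atom has mass $1-1/m$, and $q(J(\sqrt m))=\cosh(h\kappa)$. Therefore
$$p(1)\ge(1-1/m)\cosh(h\kappa)-1/m .$$
The second inequality follows from $\max\{1,p(1)\}\ge(1+mp(1))/(m+1)$. ∎

*Proof of Theorem 2.* Put $a_u=\beta_{|u|}m^{-|u|}$. Lemmas 1(c) and 4 give $a^\top\Sigma_\mu a\le1$ for $|\mu|\le\lambda$. If $p(1)\ge1$, Lemma 1(a) bounds the squared error by $\operatorname{Var}_\pi(f)/p(1)^2$. Otherwise the squared error equals $\operatorname{Var}_\pi(f)$. The second inequality of Lemma 4 covers both cases. The final bound uses $(m+1)/(m-1)\le3$ and $\cosh x\ge e^x/2$. ∎

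### A.3 Proof of Theorem 3

Write $L=\log(1/\varepsilon)>7$, $\ell=\log(n\gamma)$ and $\lambda=1-\gamma\ge1/2$.

**Lower bound.** Suppose $R(\mathcal T_{n,h},\lambda)\le\varepsilon$. Put $\varepsilon'=46\varepsilon$, so that $\log(1/\varepsilon')\ge L/2$. The wave sizes of each tree in $\mathcal T_{n,h}$ are dominated by a point of $\mathcal M=\{M\in(0,\infty)^h:\sum_sM_s\le n\}$. Since $\varepsilon'/45>\varepsilon$, Lemma 3 implies that there are $M\in\mathcal M$ and $p$ with
$$\deg p\le h,\qquad p(1)=1,\qquad Q_\mu(p,M)\le\varepsilon'\quad\text{for }|\mu|\le\lambda .$$
Apply Cauchy–Schwarz to the identity $p(z)=p(\mu)+(z-\mu)\sum_{s=1}^hp_s(\mu)z^{s-1}$. For complex $z$ and $|\mu|\le\lambda$, this gives
$$|p(z)|^2\le\varepsilon'\Big(1+\frac{n|z-\mu|^2}{1-\mu^2}\Big)\max\{1,|z|\}^{2h}. \tag{4}$$

*Sample size.* Taking $z=1$ and $\mu=\lambda$ gives $1\le\varepsilon'(1+n\gamma)$. Hence $n\gamma\varepsilon\ge1/92$, which proves the first assertion. From now on assume $n\gamma\varepsilon\ge300$, so $\ell\ge L$.

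*First term.* We have $p^2\le\varepsilon'$ on $[-\lambda,\lambda]$. The extremal property of Chebyshev polynomials and $\operatorname{arccosh}(1+x)\le\sqrt{2x}$ give
$$1\le\varepsilon'\,\mathsf T_h(1/\lambda)^2\le\varepsilon'e^{4h\sqrt\gamma}.$$
Thus $h\ge L/(8\sqrt\gamma)$.

*Second term.* Put $x=12\ell/L\in[12,2\ell]$ and $\eta=2\gamma x^2$. If $\eta>1/2$, then
$$\frac{L^2}{\gamma\ell}=\frac{12L}{\gamma x}<\frac{24L}{\sqrt\gamma}\le192h .$$

Otherwise, set $\mu_0=\lambda-\eta\ge0$ and $F(\zeta)=p(\mu_0+\eta J(\zeta))$. On $|\zeta|=1$, the argument of $p$ lies in $[\lambda-2\eta,\lambda]\subseteq[-\lambda,\lambda]$, so $|F|^2\le\varepsilon'$. On $|\zeta|=e$, the argument is within $2\eta$ of $\mu_0$ and has modulus at most $1+\eta$. Since $1-\mu_0^2\ge\eta$, inequality (4) gives
$$|F|^2\le\varepsilon'(1+4n\eta)e^{2h\eta}\qquad\text{on }|\zeta|=e .$$
We have $F(e^t)=p(1)=1$ for $t=\operatorname{arccosh}(1+\gamma/\eta)\le1/x$. By the three-circles theorem, $\log\max_{|\zeta|=e^t}|F|$ is convex in $t$. Hence
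$$\frac L2\le\log\frac1{\varepsilon'}\le\frac{\log(1+4n\eta)+2h\eta}{x}.$$
Here $\log(1+4n\eta)\le\ell+2\log(3x)\le\ell+2\log(6\ell)\le3\ell$. So $6\ell\le3\ell+4h\gamma x^2$, which again gives $h\ge L^2/(192\gamma\ell)$.

**Upper bound.** Take a complete binary tree of depth $k$ and replace each edge by a path of length $\tau$. The result has depth $k\tau$ and at most $\tau2^{k+1}$ vertices. The original vertices form a binary survey of the network $P^\tau\in\mathcal P_{\lambda^\tau}$. By Theorem 2, the squared error is at most
$$36\exp\big(-2k\,\kappa(2,\lambda^\tau)\big).$$

(Case I) Suppose $\ell\le10L$. Take $\tau=\lceil1/\gamma\rceil$ and $k=\lceil\log_2(36/\varepsilon)\rceil$. Since $\lambda^\tau\le1/e<2^{-1/2}$, the error is at most $36\cdot2^{-k}\le\varepsilon$. The size is at most $288/(\gamma\varepsilon)\le n$. The depth is $O(L/\gamma)=O(L^2/(\gamma\ell))$.

(Case II) Suppose $\ell>10L$. We first note that
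$$\kappa(2,\rho)\ge\tfrac13\sqrt{1-\rho}\qquad(0<\rho<1).$$
For $\rho\le2^{-1/2}$, this holds because $\kappa=\frac12\log2>\frac13$. For larger $\rho$, we have $\kappa<1$ and
$$\kappa^2\ge\cosh\kappa-1=\frac{(1-\rho)(2\rho-1)}{2\rho^2+1}\ge\frac{1-\rho}5 .$$

Take $\tau=\lceil100L^2/(\gamma\ell^2)\rceil$ and $k=\lceil5L/\sqrt{\gamma\tau}\rceil$. Then $\gamma\tau\le3/2$, so $1-\lambda^\tau\ge\gamma\tau/2$ and $\kappa(2,\lambda^\tau)\ge\sqrt{\gamma\tau}/5$. The error is at most $36\varepsilon^2\le\varepsilon$. Since $k\le\ell/2+1$, the size is at most $6\sqrt{n\gamma}/\gamma\le n$. The depth satisfies
$$k\tau\le10L\sqrt{\tau/\gamma}\le\frac{10L}{\sqrt\gamma}+\frac{100L^2}{\gamma\ell}.\qquad∎$$

### A.4 Proof of Theorem 4

We use the spectral measure of an invariant process on a regular tree (see Backhausz and Virág, 2017), and derive the facts we need.

Continue the referrals on the infinite $(m+1)$-regular tree, ordering siblings at random. Each $X_u$ is uniform. Given $X_u$, one child is a uniform neighbor, and two children are a uniform ordered pair of distinct neighbors. It follows that every path in the tree carries a uniformly random non-backtracking walk. Hence $\operatorname{Cov}(Y_u,Y_w)=c(\operatorname{dist}(u,w))$ for a function $c$ with $c(0)\le1$.

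An adjacency eigenvalue $E$, with $|E|\le d\lambda$, contributes to $c$ a multiple of the sequence defined by the non-backtracking recurrence
$$\varphi(0)=1,\qquad\varphi(1)=E/d,\qquad(d-1)\varphi(k+1)=E\varphi(k)-\varphi(k-1).$$
Nonreal characteristic roots have modulus $(d-1)^{-1/2}\le m^{-1/2}$. A real root $z$ satisfies $(d-1)|z|+1/|z|=|E|<d$. This forces $|z|<1$, and then $d|z|\le|E|\le d\lambda$. Therefore $|c(k)|\le C(k+1)\lambda_*^k$ for some finite $C$.

Let $A$ be the adjacency operator of the infinite tree. On finitely supported vectors, define the positive semidefinite form
$$\langle a,a'\rangle_c:=\sum_{u,w}a_ua'_w\,c(\operatorname{dist}(u,w)).$$
The operator $A$ is symmetric for this form, since $\sum_{u'\sim u}c(\operatorname{dist}(u',w))$ depends only on $\operatorname{dist}(u,w)$. So the linear functional $\mathcal L(q):=\langle q(A)\delta_o,\delta_o\rangle_c$ satisfies $\mathcal L(q^2)=\|q(A)\delta_o\|_c^2\ge0$. By Hamburger's theorem, $\mathcal L$ is integration against a positive measure on $\mathbb R$, of mass $c(0)$.

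Put $E_*=m\lambda_*+1/\lambda_*$. The function $\psi(u)=\lambda_*^{|u|}$ satisfies $A\psi\le E_*\psi$. Thus $|\mathcal L(x^k)|\le C(k+1)E_*^k$ for every $k$, and the measure is supported on $[-E_*,E_*]$. The weights
$$a:=\frac{\mathsf T_h(A/E_*)\,\delta_o}{\mathsf T_h((m+1)/E_*)}$$
vanish beyond wave $h$ and sum to one. Their squared error is $\|a\|_c^2\le\cosh^{-2}(h\kappa)$.

For the lower bound, generate the process by redrawing forbidden referrals. Each forbidden referral repeats an earlier participant. Theorem 1 with $B=3/2$ therefore applies, by the last assertion of Lemma 2, with $D$ large enough that $D^2\ge m+1$. ∎

### A.5 Proof of Theorem 5

We first take expectations without conditioning on survival. Let $W_i=N_i/m^i$, $\Delta_0=1$ and $\Delta_i=W_i-W_{i-1}$. The $\Delta_i$ are orthogonal in $L^2$. If the offspring variance is $\varsigma^2$, then $\mathbb E\Delta_i^2\le C_0m^{-i}$ with $C_0=\max\{1,\varsigma^2/m\}$. Define $\Delta_i(u)$ in the same way for the subtree rooted at $u$.

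Let $p$ be the polynomial of Lemma 4. For $|u|=s$, summation by parts in Lemma 1(b) gives
$$c_u=m^{-s}\sum_{i=0}^{h-s}\Delta_i(u)\,\mu^ip_{s+i}(\mu).$$
By the branching property,
$$\mathbb E\sum_{|u|=s}c_u^2\le C_0\sum_{t=s}^hm^{-t}\mu^{2(t-s)}p_t(\mu)^2 .$$
Since $\mu^{2t}+(1-\mu^2)\sum_{s=1}^t\mu^{2(t-s)}=1$, Lemmas 1(b) and 4 give $\mathbb E[a^\top\Sigma_\mu a]\le C_0$ for $|\mu|\le\lambda$. By Lemma 1(a), the variable $Z_1:=\sum_ua_u(Y_u-\theta)$ satisfies $\mathbb EZ_1^2\le C_0$.

The denominator of the estimator is
$$\sum_ua_u=p(1)W_h-Z_2,\qquad Z_2:=\sum_{i=1}^h\Delta_i\sum_{t<i}\beta_t .$$
Lemma 4 at $\mu=0$ gives $\sum_tq_t^2\le1$. Young's convolution inequality then yields
$$\mathbb EZ_2^2\le C_0\sum_i\Big(\sum_{t<i}q_tm^{-(i-t)/2}\Big)^2\le\frac{C_0}{(\sqrt m-1)^2}.$$

Survival has positive probability. With finite offspring variance, $W_i$ converges almost surely to a finite limit, which is positive on survival (Athreya and Ney, 1972, Chapter I). Hence there is $C_1\ge1$, depending only on $\delta$ and the offspring law, such that
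$$|Z_1|\le C_1,\qquad|Z_2|\le C_1,\qquad W_h\ge1/C_1$$
hold together with conditional probability at least $1-\delta$.

On this event, if $p(1)\ge2C_1^2$, the denominator is at least $p(1)/(2C_1)$ and the error is at most $2C_1^2/p(1)$. Otherwise clipping bounds the error by 2. In both cases the error is at most $4C_1^2/\max\{1,p(1)\}$, and Lemma 4 gives the upper bound.

For the converse, choose $B\ge1$ such that $\sup_iW_i\le B$ has probability at least $5/6$ given survival. A survey that draws its tree conditionally on both events falls under Theorem 1. The error bound of that theorem therefore holds with probability at least $\frac56\cdot\frac15=\frac16$. ∎

### A.6 Proof of Theorem 6

Write $V=V(T,\lambda)$. Since $\Sigma_0=I$, the minimum defining $V$ is attained and $V\ge1/n$. Putting all weight on the root shows $V\le1$.

Lemma 1(a) gives $R(\{T\},\lambda)\le V$. As in Lemma 3, the minimax theorem provides $\nu$ with $a^\top\Sigma_\nu a\ge V$ whenever $\mathbf 1^\top a=1$. Lemma 2 then gives the lower bound.

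For adaptation, let $K=\lfloor\log_2n\rfloor$. For $0\le k\le K$ and $\rho\in[0,1)$, define
$$\mathcal C_{k,\rho}:=\Big\{a:\ \mathbf 1^\top a=1,\ \max_{|\mu|\le\rho}a^\top\Sigma_\mu a\le2^{-k}\Big\}.$$
For fixed $k$, these sets are compact and nested in $\rho$, and $\mathcal C_{k,0}$ contains the uniform weights. So some $a^{(k)}$ belongs to all the nonempty ones.

Let $I_k$ be the closed interval with center $\sum_ua^{(k)}_uY_u$ and radius $\sqrt{(K+1)2^{-k}/\delta}$. Output the midpoint of $I_0\cap\dots\cap I_{\hat k}$, where $\hat k$ is the largest index for which this intersection is nonempty. This estimator does not depend on $\lambda$.

Put $k^*=\lfloor\log_2(1/V)\rfloor\le K$. For $k\le k^*$, the set $\mathcal C_{k,\lambda}$ is nonempty and thus contains $a^{(k)}$. Lemma 1(a) and Chebyshev's inequality give $\mathbb P(\theta\notin I_k)\le\delta/(K+1)$.

With probability at least $1-\delta$, therefore, $\theta\in I_0\cap\dots\cap I_{k^*}$. On this event $\hat k\ge k^*$, so both $\hat\theta$ and $\theta$ lie in $I_{k^*}$. Hence
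$$(\hat\theta-\theta)^2\le\frac{4(K+1)2^{-k^*}}{\delta}\le\frac{8(1+\log_2n)}{\delta}\,V.\qquad∎$$
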